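\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\Pol}{\mathcal P}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{\bf Sparse Input Matrices with Near-Minimal Steering Time:\\ A Sharp Bound and an Approximation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given an $n\times n$ state transition matrix (STM), we ask how fast the system can be steered when both the inputs and the input links are limited. Suppose that $a$ accessible states steer it in $\mu$ steps when each has its own input, and that only $l$ inputs are available, where $l$ is at least the maximum geometric multiplicity of the STM. It is proven that $O(a\log n)$ random links with random gains, drawn without looking at the STM, steer the system with high probability in at most $\mu+\lfloor (n-\mu)/l\rfloor$ steps. This is within a factor $2-1/l$ of the fastest dense input matrix on the same states. The time bound is the best possible for every $n$, $l$ and $\mu$, and the number of links has the best possible order in the worst case. When all states are accessible, such a sparse matrix attains the maximum rank of the $t$-step controllability matrix for every $t$, with no assumption on the STM. This holds over any sufficiently large field, so block Krylov methods can use sparse starting blocks without preconditioning and without loss of rank. Finally, for a feasible deadline $T$, we give a randomized algorithm with expected polynomial running time that uses the prescribed $l$ inputs, at most $10\ln n+11$ times the minimum number of links, and at most $(2-1/l)T$ steps. All results concern exact ranks; no bound on numerical conditioning is claimed.
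\end{abstract}

\section{Introduction}

The design of input matrices for large networked systems has two well studied costs. One is the number of actuated states. Its minimum can be approximated within a factor $O(\log n)$, and a better order is NP-hard to obtain (Olshevsky, 2014). The other is the number of independent inputs. Its minimum is the maximum geometric multiplicity $k_{\max}$ of the state transition matrix (STM) (Zhou, 2017). Ballotta et al.\ (2026) survey the area.

Zhang and Zhou (2018) brought the two costs together. They showed that $k_{\max}$ inputs still suffice when some states are forbidden, as long as the remaining states can control the system. They also showed that limiting the inputs can force extra links, that is, extra nonzero entries of the input matrix. For the sparsest input matrix with $l$ columns they gave an $O(k_{\max}\log n)$-approximation.

These results do not say how long the resulting system takes to steer. In discrete time this duration is the controllability index. The same index bounds the order of a pole-placing compensator (Brasch \& Pearson, 1970), and in continuous time it determines the order of the energy needed for fast transfers (Seidman, 1988; Tr\'elat \& Zuazua, 2026). Input selection under a bound on the index has been studied for structured systems, whose nonzero entries are free parameters (Pequito et al., 2017; arXiv:2612.34159). For a prescribed numerical STM, the matching condition of Zhang and Zhou treats each eigenvalue separately. A deadline couples all the eigenvalues, so a different argument is needed.

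The closest results come from the analysis of block Krylov methods, where all states are accessible. A generic \emph{dense} matrix with $l\ge k_{\max}$ columns has index $\lceil n/l\rceil$. This follows from the structure theorem of Rosenbrock (1970); see Villard (1997) and Kaltofen and Villard (2004), who also treat $l<k_{\max}$. Eberly et al.\ (2006, 2007) asked for starting blocks that can be applied in nearly linear time, and obtained them after preconditioning the matrix. Preconditioning changes the dynamics, so it is not available in input design. Peng and Vempala (2021) and Nie (2022) proved conditioning bounds for sparse Gaussian blocks, and Chen et al.\ (2025) for dense ones. These bounds concern symmetric matrices with separated eigenvalues.

In this paper we treat inputs, links and time together, allowing arbitrary Jordan structure and forbidden states. We obtain three results.

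Firstly, suppose that $a$ accessible states have index $\mu$ under dedicated inputs. For every $l\ge k_{\max}$, a random $l$-input matrix with $O(a\log n)$ links on these states has, with high probability, index at most
\begin{equation}\label{eq:law}
\mu+\Big\lfloor\frac{n-\mu}{l}\Big\rfloor
\end{equation}
(Theorem~\ref{thm:main}). No $l$-input matrix on these states has index below $\max\{\mu,n/l\}$. Thus the delay caused by the forbidden states and the delay caused by the shortage of inputs at worst add up. We are not aware of an earlier proof of (\ref{eq:law}) for $\mu>1$, even for dense matrices. When all states are accessible, sparse blocks attain exactly the Krylov ranks of generic dense blocks, for every STM (Corollary~\ref{cor:krylov}).

Secondly, (\ref{eq:law}) cannot be lowered for any $n,l,\mu$, and some systems need $\Omega(a\log n)$ links (Theorem~\ref{thm:sharp}). Finding the exact minimum time of an individual system with forbidden states is at least as hard as symbolic determinant identity testing (Theorem~\ref{thm:sdit}).

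Thirdly, when the actuated states must also be chosen, a randomized algorithm approximates the sparsest $l$-input matrix that meets a deadline. It loses a factor $O(\log n)$ in links and a factor $2-1/l$ in time, and needs no extra input (Theorem~\ref{thm:alg}). Neither factor depends on the multiplicities of the STM.

Section 2 formulates the problem. Section 3 analyzes random wirings, Section 4 proves the lower bounds, and Section 5 gives the algorithm. Section 6 concludes.

\textbf{Notations:} $[l]=\{1,\dots,l\}$, and $e_c$ is the $c$th unit vector. For a matrix $M$, $M_S$ consists of the columns indexed by $S$, and $\|M\|_0$ counts its nonzero entries. $\Pol_t$ is the space of polynomials in $s$ of degree less than $t$. For subspaces $V,Z$ we write $\dim_ZV=\dim(V+Z)-\dim Z$, which is subadditive in $V$.

\section{Problem Formulation and Preliminaries}

Consider the system
\[
x(t+1)=Ax(t)+Bu(t),\qquad B=GK,
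\]
over a field $\F$. The STM $A\in\F^{n\times n}$ and the matrix $G=[g_1,\dots,g_a]\in\F^{n\times a}$ of available actuators are given, and $K\in\F^{a\times l}$ is to be designed. A \emph{link} is a pair $(v,c)\in[a]\times[l]$, and $K_{vc}$ is its gain. In the main case $\F=\mathbb R$ and the $g_v$ are the unit vectors of the accessible states, so that $\|B\|_0=\|K\|_0$.

For $B=[b_1,\dots,b_l]$, we regard $[B,AB,\dots,A^{t-1}B]$ as the linear map
\[
\Gamma_t(B):\Pol_t^{\,l}\to\F^n,\qquad (f_1,\dots,f_l)\mapsto\sum_{c}f_c(A)b_c .
\]

\begin{definition}[Steering time]
The steering time, or controllability index, $\mu(B)$ is the least $t$ for which $\Gamma_t(B)$ is onto. It is $\infty$ if $(A,B)$ is uncontrollable. We let $\nu(B)$ be the largest $t\ge0$ for which $\Gamma_t(B)$ is injective.
\end{definition}

For a controllable pair, $\mu(B)$ and $\nu(B)$ are the largest and the smallest of the $l$ Kronecker indices. Once the image of $\Gamma_t(B)$ fails to grow, it is $A$-invariant. Hence, for a controllable pair,
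\begin{equation}\label{eq:grow}
\rank\Gamma_{t+1}(B)>\rank\Gamma_t(B)\qquad(0\le t<\mu(B)).
\end{equation}
Since $\im\Gamma_t(GK)\subseteq\im\Gamma_t(G)$ and $\rank\Gamma_t(GK)\le lt$, we also have
\begin{equation}\label{eq:trivial}
\mu(GK)\ge\max\{\mu(G),\,n/l\}.
\end{equation}

The design problem is the following.
\begin{itemize}
\item \textbf{$(l,T)$-MSCP} (minimal sparsity controllability problem with a deadline): given $l,T\le n$, minimize $\|K\|_0$ over $K\in\F^{a\times l}$ subject to $\mu(GK)\le T$.
\end{itemize}
For $G=I$ and $T=n$ this is the $l$-MSCP of Zhang and Zhou (2018).

\begin{example}
Let $A=\operatorname{diag}(1,\dots,n)$ and $G=I$ over $\mathbb R$. Every state needs a link. Attaching all states to the first input is therefore optimal for the $l$-MSCP, and takes $n$ steps. Dividing the same number of links evenly among the inputs takes $\lceil n/l\rceil$ steps.
\end{example}

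Let $\lambda_1,\dots,\lambda_p$ be the distinct eigenvalues of $A$ in the algebraic closure of $\F$. Let $k_i$ be their geometric multiplicities, and put $k_{\max}=\max_ik_i$. The columns of the $n\times k_i$ matrix $X_i$ form a basis of the left eigenvectors for $\lambda_i$.

\begin{lemma}[PBH test; see Zhou, 2017]\label{lem:pbh}
$(A,B)$ is controllable if and only if $\rank X_i^{\intercal}B=k_i$ for every $i$.
\end{lemma}

In particular, $l\ge k_{\max}$ is necessary. The next lemma is the standard first-order argument for spaces of matrices, which goes back to Flanders (1962).

\begin{lemma}\label{lem:first}
Let $\Gamma,\Delta$ be linear maps between the same finite-dimensional spaces, and let $z$ be a new indeterminate. Then
\[
\rank(\Gamma+z\Delta)\ge\rank\Gamma+\dim_{\im\Gamma}\Delta(\ker\Gamma).
\]
\end{lemma}

\begin{proof}
Choose vectors $p_i$ such that the $\Gamma p_i$ form a basis of $\im\Gamma$. Choose a maximal family $q_j\in\ker\Gamma$ such that the $\Delta q_j$ are independent modulo $\im\Gamma$. The vectors $(\Gamma+z\Delta)p_i$ and $\Delta q_j=z^{-1}(\Gamma+z\Delta)q_j$ lie in the image of $\Gamma+z\Delta$. They are polynomial in $z$ and independent at $z=0$, so they are independent.
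\end{proof}

We also use the Schwartz--Zippel lemma (Schwartz, 1980). A nonzero polynomial of total degree $D$, evaluated at independent uniform elements of a finite set $\Omega$, vanishes with probability at most $D/|\Omega|$.

\begin{definition}[Wiring]
A wiring $\W$ is a list of links $(v_1,c_1),\dots,(v_N,c_N)$, with repetitions allowed. Its matrices are
\[
K(\W)=\sum_j z_j\,e_{v_j}e_{c_j}^{\intercal},\qquad B(\W)=GK(\W),
\]
where the $z_j$ are independent indeterminates. Ranks and subspaces attached to $\W$ are taken over the field of rational functions in the $z_j$. Appending a link gives the wiring $\W+(v,c)$.
\end{definition}

Appending a link cannot lower a rank, since its gain may be set to zero.

\section{Steering Time of Sparse Random Input Matrices}

In this section we prove the main result. The distribution of the input matrix does not depend on the entries of $A$.

\begin{theorem}[Steering time of a random wiring]\label{thm:main}
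Let $(A,G)$ be controllable, $\mu=\mu(G)$, $k_{\max}\le l\le n$ and $0<\delta<1$. Draw
\[
N\ge 2\big\lceil 3a\ln(16n^3/\delta)\big\rceil
\]
links independently and uniformly from $[a]\times[l]$. Draw their gains $z_j$ independently and uniformly from a finite set $\Omega\subseteq\F$, and let $B$ be the resulting input matrix. With probability at least $1-\delta-2n/|\Omega|$, the pair $(A,B)$ is controllable,
\begin{equation}\label{eq:spread}
\mu(B)-\nu(B)\le\mu,
\end{equation}
and consequently
\begin{equation}\label{eq:time}
\mu(B)\le\mu+\Big\lfloor\frac{n-\mu}{l}\Big\rfloor\le\Big(2-\frac1l\Big)\min_{K\in\F^{a\times l}}\mu(GK).
\end{equation}
\end{theorem}

Three lemmas are needed. The first is algebraic. If an input takes part in a short input sequence that has no net effect, then new links at that input enlarge the reachable space at first order.

\begin{lemma}\label{lem:gain}
Let $(A,B)$ be controllable, where $B$ has entries in an extension field of $\F$. Let $S\subseteq[a]$ satisfy $\mu(G_S)\le m$. Suppose that $f\in\ker\Gamma_\tau(B)$ has $f_c\ne0$, and put $t=\tau+m-1$. Then, for a new indeterminate $z$,
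\[
\sum_{v\in S}\Big[\rank\Gamma_t(B+zg_ve_c^{\intercal})-\rank\Gamma_t(B)\Big]\ \ge\ n-\rank\Gamma_t(B).
\]
\end{lemma}

\begin{proof}
Let $M$ be the state space over the extension field. Put $Z=\im\Gamma_t(B)$ and $V_v=\operatorname{span}\{A^jg_v:0\le j<m\}$, so that $\sum_{v\in S}V_v=M$.

The link $(v,c)$ adds $z\Delta$ to $\Gamma_t(B)$, where $\Delta(q)=q_c(A)g_v$. The shifts $f,sf,\dots,s^{m-1}f$ all lie in $\ker\Gamma_t(B)$, and $\Delta$ maps their span onto $f_c(A)V_v$. By Lemma~\ref{lem:first} and subadditivity, the sum in the statement is at least
\[
\sum_{v\in S}\dim_Z f_c(A)V_v\ \ge\ \dim_Z f_c(A)M .
\]
It remains to show that $f_c(A)M+Z=M$. By controllability, every state has the form $\sum_jq_j(A)b_j$ for some polynomials $q_j$. Divide each $q_j$ by $f_c$. The quotients contribute an element of $f_c(A)M$. The remainders have degree less than $\tau\le t$, so they contribute an element of $Z$.
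\end{proof}

Lemma~\ref{lem:gain} may apply to only a few inputs $c$, and a random link will then rarely meet one of them. The second lemma shows that in this situation a random link makes progress of another kind: it tends to destroy the linear relations or to spread them over more inputs. Treating concentrated and spread kernel vectors separately is familiar from the rank of random matrices (e.g., Costello \& Vu, 2008). Here a single potential handles all subsets of inputs at once.

Let $L_1,\dots,L_a:P\to M$ be linear maps between finite-dimensional spaces, with $\dim P=\tau\ge1$. Let $x_1,\dots,x_a\ge0$ be real weights with sum $w\ge1$. Assume that, over every extension field,
\begin{equation}\label{eq:weights}
\sum_vx_v\dim_Z(L_vQ)\ \ge\ \dim_Z\Big(\sum_vL_vQ\Big)\qquad\text{for all subspaces }Q\subseteq P,\ Z\subseteq M .
\end{equation}
This always holds if all $x_v=1$. For a wiring $\W$ put $R_c=\sum_vK(\W)_{vc}L_v$. A \emph{relation} is an $f\in P^l$ with $\sum_cR_cf_c=0$. Let
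\[
U(\W)=\{c\in[l]: f_c\ne0\text{ for some relation }f\}.
\]

\begin{lemma}[Spreading of relations]\label{lem:spread}
Assume (\ref{eq:weights}). Let $\mathcal F$ be a family of wirings closed under appending links. Let $d:\mathcal F\to\{0,1,\dots,d_0\}$ be nonincreasing under appending links, and suppose that
\begin{equation}\label{eq:drift}
\sum_vx_v\big[d(\W)-d(\W+(v,c))\big]\ge d(\W)\qquad\text{for all }\W\in\mathcal F,\ c\in U(\W).
\end{equation}
Start from any wiring in $\mathcal F$ and append $m$ independent links, each equal to $(v,c)$ with probability $x_v/(wl)$. The final wiring satisfies
\[
\Pr\{d>0\text{ and }U\ne\emptyset\}\le\pi d_0\,l^2\tau\,e^{-m/(3w)} .
\]
\end{lemma}

\begin{proof}
\emph{The potential.} For $J\subseteq[l]$ let $h(J)$ be the dimension of the space of relations supported in $J$. Let $J_\theta$ contain each element of $[l]$ independently with probability $\theta$. Define
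\[
H(\theta)=\E\,h(J_\theta),\qquad \omega(\theta)=\theta^{-3/2}(1-\theta)^{-1/2},\qquad \Psi(\W)=\int_0^1H(\theta)\,\omega(\theta)\,d\theta .
\]
Each $h(J)$ is the nullity of $[R_j]_{j\in J}$. Hence neither $h(J)$ nor $\Psi$ increases when a link is appended. The function $H$ is a polynomial with $0\le H(\theta)\le l\tau\theta$. If $U\neq\emptyset$, then $H(\theta)\ge\theta^l$. Using $\omega(\theta)\ge1/\theta$, we get
\begin{equation}\label{eq:range}
\Psi\le\pi l\tau,\qquad\text{and}\qquad \Psi\ge1/l\ \text{ if }U\ne\emptyset .
\end{equation}

\emph{The effect of one link on $h(J)$.} Fix $\W\in\mathcal F$, a set $J$ and $c\in J$. Put
\[
Q=\{f_c: f\text{ is a relation supported in }J\},\qquad Z=\sum_{j\in J}R_jP .
\]
Then $\dim Q=h(J)-h(J\setminus\{c\})$. By Lemma~\ref{lem:first}, appending $(v,c)$ lowers $h(J)$ by at least $\dim_Z(L_vQ)$.

Let $O=[l]\setminus(J\cup U)$. The space $\sum_vL_vQ$ contains $\sum_{j\in O}R_jQ$, because every $R_j$ is a linear combination of the $L_v$. Moreover, the map
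\[
Q^O\to M/Z,\qquad (q_j)\mapsto\sum_{j\in O}R_jq_j+Z
\]
is injective. Indeed, an element of its kernel extends to a relation supported in $O\cup J$, and every relation vanishes outside $U$. So (\ref{eq:weights}) gives
\begin{equation}\label{eq:onelink}
\sum_vx_v\dim_Z(L_vQ)\ \ge\ \big|[l]\setminus(J\cup U)\big|\,\big(h(J)-h(J\setminus\{c\})\big).
\end{equation}

\emph{The effect on $\Psi$.} Sum (\ref{eq:onelink}) over $c\in J$ and average over $J=J_\theta$. The first factor on the right depends only on $J\setminus U$, and has mean $(1-\theta)(l-|U|)$. Since $h(J)=h(J\cap U)$, the sum of the second factors depends only on $J\cap U$. The two are therefore independent. Differentiating the product measure, as in the Margulis--Russo formula, gives
\[
\E\sum_{c\in J_\theta}\big(h(J_\theta)-h(J_\theta\setminus\{c\})\big)=\theta H'(\theta).
\]
Write $\rho=|U|/l$. It follows that one random link lowers $H(\theta)$, in expectation, by at least
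\[
\frac{1-\rho}{w}\,\theta(1-\theta)H'(\theta).
\]
Now $\theta(1-\theta)\omega(\theta)=\sqrt{(1-\theta)/\theta}$, whose derivative is $-\omega(\theta)/2$. We integrate by parts. The boundary terms vanish because $H(\theta)=O(\theta)$, so
\[
\int_0^1\theta(1-\theta)H'(\theta)\,\omega(\theta)\,d\theta=\frac{\Psi}{2}.
\]
Denoting values after one random link by a superscript $+$, we have shown that
\[
\E\,\Psi^+\le\Big(1-\frac{1-\rho}{2w}\Big)\Psi .
\]

\emph{Conclusion.} Summing (\ref{eq:drift}) over $c\in U$ gives $\E\,d^+\le(1-\rho/w)\,d$. If $\rho\ge1/3$, we combine this with $\Psi^+\le\Psi$. If $\rho<1/3$, we combine the bound on $\E\,\Psi^+$ with $d^+\le d$. In both cases
\[
\E[d^+\Psi^+]\le\Big(1-\frac1{3w}\Big)d\,\Psi .
\]
By (\ref{eq:range}), after $m$ links the product $d\,\Psi$ has mean at most $\pi d_0l\tau e^{-m/(3w)}$. It is at least $1/l$ whenever $d>0$ and $U\ne\emptyset$. Markov's inequality completes the proof.
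\end{proof}

Lemma~\ref{lem:spread} will be used twice, first for controllability and then for the steering time. We state the first use with general weights, which Section 5 needs.

\begin{lemma}\label{lem:ctrl}
Let $k_{\max}\le l\le n$. Let $x_1,\dots,x_a\ge0$ have sum $w$ and satisfy
\begin{equation}\label{eq:lp}
\sum_{v\notin S}x_v\ \ge\ k_i-\rank(X_i^{\intercal}G_S)\qquad\text{for all }i\in[p],\ S\subseteq[a].
\end{equation}
If $\W$ consists of $m$ independent links drawn with probabilities $x_v/(wl)$, then $(A,B(\W))$ is controllable with probability at least $1-\pi n^3e^{-m/(3w)}$. The indicator vector of any set $S^*$ with $(A,G_{S^*})$ controllable satisfies (\ref{eq:lp}).
\end{lemma}

\begin{proof}
The last claim holds because $|S^*\setminus S|+\rank(X_i^{\intercal}G_S)\ge\rank(X_i^{\intercal}G_{S^*})=k_i$. Taking $S=\emptyset$ in (\ref{eq:lp}) shows that $w\ge1$.

Fix $i$ and work over the algebraic closure of $\F$. Let $P$ be the scalar field, let $M$ be the space of $k_i$-vectors, and let $L_v(1)=X_i^{\intercal}g_v$. For a subspace $Z\subseteq M$, over any extension field, apply (\ref{eq:lp}) to $S=\{v:X_i^{\intercal}g_v\in Z\}$. This gives
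\begin{equation}\label{eq:outside}
\sum_{v:\,X_i^{\intercal}g_v\notin Z}x_v\ \ge\ k_i-\dim Z ,
\end{equation}
which implies (\ref{eq:weights}).

Let $\mathcal F$ contain all wirings, and let $d(\W)=k_i-\rank X_i^{\intercal}B(\W)$. Take $Z=\im X_i^{\intercal}B(\W)$ and $c\in U(\W)$. By Lemma~\ref{lem:first}, the link $(v,c)$ lowers $d$ whenever $X_i^{\intercal}g_v\notin Z$. So (\ref{eq:outside}) also implies (\ref{eq:drift}).

If $d>0$, the $l\ge k_i$ columns of $X_i^{\intercal}B(\W)$ are dependent, and $U\ne\emptyset$. Lemma~\ref{lem:spread} therefore gives $\Pr\{d>0\}\le\pi k_il^2e^{-m/(3w)}$. Sum over $i$, use $\sum_ik_i\le n$, and apply Lemma~\ref{lem:pbh}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $m=\lceil3a\ln(16n^3/\delta)\rceil$ and take all $x_v=1$, so that $w=a$. We first keep the gains indeterminate. By Lemma~\ref{lem:ctrl}, the first $m$ links give a controllable pair except with probability at most $\pi\delta/16$. Condition on any such choice of these links.

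Let $\mathcal F$ be the family of wirings with $(A,B(\W))$ controllable. Fix $\tau$ with $1\le\tau\le\lfloor n/l\rfloor+1$. In Lemma~\ref{lem:spread} take
\[
P=\Pol_\tau,\qquad M=\F^n,\qquad L_v(q)=q(A)g_v,\qquad d(\W)=n-\rank\Gamma_{\tau+\mu-1}(B(\W)).
\]
The relations are exactly the elements of $\ker\Gamma_\tau(B(\W))$. Condition (\ref{eq:drift}) is Lemma~\ref{lem:gain} with $S=[a]$. At least $m$ links remain to be drawn. Hence the final wiring $\W$ has the property
\begin{equation}\label{eq:dichotomy}
\Gamma_\tau(B(\W))\text{ is injective}\qquad\text{or}\qquad\Gamma_{\tau+\mu-1}(B(\W))\text{ is onto},
\end{equation}
except with probability at most $\pi nl^2\tau e^{-m/(3a)}$. Over the allowed values of $\tau$ we have $\sum_\tau l^2\tau\le(n+l)^2\le4n^2$. The total failure probability so far is thus at most $5\pi\delta/16<\delta$.

The value $\tau=\nu(B(\W))+1$ is allowed, and for it $\Gamma_\tau$ is not injective. So (\ref{eq:dichotomy}) gives (\ref{eq:spread}) for $B(\W)$.

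Next choose a nonzero maximal minor of $\Gamma_t(B(\W))$ for $t=\mu(B(\W))$, and another for $t=\nu(B(\W))$, the empty minor being $1$. Their product has degree at most $2n$ in the gains. It remains nonzero at the random gains except with probability at most $2n/|\Omega|$. In that case $\mu(B)\le\mu(B(\W))$ and $\nu(B)\ge\nu(B(\W))$. This proves controllability and (\ref{eq:spread}) for the numerical matrix $B$.

Finally, $\rank\Gamma_{\nu(B)}(B)=l\nu(B)$ and $\nu(B)\le\mu(B)$. By (\ref{eq:grow}) and (\ref{eq:spread}),
\[
n\ \ge\ l\nu(B)+\mu(B)-\nu(B)\ \ge\ l\mu(B)-(l-1)\mu .
\]
This is the first inequality of (\ref{eq:time}). The second follows from (\ref{eq:trivial}), since $\mu+(n-\mu)/l=(1-1/l)\mu+n/l$.
\end{proof}

\begin{remark}
The bound (\ref{eq:time}) has the same form as Graham's (1966) bound for scheduling jobs of total length $n$ and maximum length $\mu$ on $l$ machines. Here the system need not split into independent subsystems, and the assignment is made blindly. By (\ref{eq:trivial}), the excess over the optimal time is less than $\min\{\mu,n/l\}$. It is therefore relatively small whenever one of these two numbers is much smaller than the other.
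\end{remark}

When all states are accessible, nothing is lost, and the condition $l\ge k_{\max}$ can be dropped. Let $n_l$ be the sum of the degrees of the $l$ largest invariant factors of $A$. Thus $n_l=n$ when $l\ge k_{\max}$.

\begin{corollary}[Sparse blocks attain the dense Krylov ranks]\label{cor:krylov}
Let $A\in\F^{n\times n}$ be arbitrary and $1\le l\le n$. Draw $B$ as in Theorem~\ref{thm:main} with $G=I$, for which $O(n\log(n/\delta))$ links suffice. With probability at least $1-\delta-2n/|\Omega|$,
\[
\rank[B,AB,\dots,A^{t-1}B]=\min\{lt,\,n_l\}\qquad\text{for every }t\ge1 .
\]
No $n\times l$ matrix gives a larger rank for any $t$.
\end{corollary}

\begin{proof}
Regard $\F^n$ as an $\F[s]$-module through $A$. A submodule with $l$ generators has at most $l$ nontrivial invariant factors, and they divide the corresponding largest ones of $A$. Its dimension is thus at most $n_l$, which gives the upper bound.

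For the lower bound, take a cyclic decomposition of $\F^n$ by invariant factors and project onto its $l$ largest summands. The quotient system has dimension $n_l$, where $l\le n_l\le n$, and maximum geometric multiplicity at most $l$. The images of the unit vectors span it, so Theorem~\ref{thm:main} applies to it with $\mu=1$. By (\ref{eq:spread}), each of its maps $\Gamma_t$ is injective or onto, and so has rank $\min\{lt,n_l\}$. Projection cannot increase a rank.
\end{proof}

\begin{remark}
For $l\ge k_{\max}$, the sparse pair in Corollary~\ref{cor:krylov} has the Kronecker indices of a generic dense pair. It is therefore feedback equivalent to that pair (Brunovsk\'y, 1970). If also $l$ divides $n$, the square block Krylov matrix of depth $n/l$ is nonsingular, with no preconditioning of $A$. For $A=I$ and $l=n$, the corollary says that $O(n\log n)$ random edges of a complete bipartite graph contain a perfect matching. This is the order of the threshold of Erd\H{o}s and R\'enyi (1964).
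\end{remark}

\section{Lower Bounds with Forbidden States}

We now show that neither the time nor the order of the number of links in Theorem~\ref{thm:main} can be improved in general, even by a designer who knows $A$. In this section the systems are real, and the columns of $G$ are the unit vectors of the accessible states.

\begin{theorem}\label{thm:sharp}
The following statements hold.
\begin{itemize}
\item[(1)] For all integers $1\le l\le n$ and $1\le\mu\le n$, there is a system with $n$ states, $k_{\max}\le l$ and $\mu(G)=\mu$, such that every $K$ with $l$ columns has $\mu(GK)\ge\mu+\lfloor(n-\mu)/l\rfloor$.
\item[(2)] For every $l\ge1$, there is a controllable pair $(A,G)$ with $n=l\binom{2l}{l}$, $a=2l$ and $k_{\max}=l$, such that every $K$ with $l$ columns and $(A,GK)$ controllable has $\|K\|_0\ge\frac15a\ln n$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) Write $n-\mu=lq+r$ with $0\le r<l$. Let $A$ be multiplication by $s$ on $M_1\oplus M_2\oplus M_3$, with monomial bases, where
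\[
M_1=\big(\mathbb R[s]/(s^q)\big)^l,\qquad M_2=\mathbb R[s]/\big((s-1)^\mu\big),\qquad M_3=\big(\mathbb R[s]/(s-2)\big)^r .
\]
All coordinates of $M_1$ and $M_3$ are accessible. In $M_2$ only the coordinate of the monomial $1$ is accessible; call it $v_0$. Then $k_{\max}\le l$ and $\mu(G)=\mu$.

Suppose that $\Gamma_t(GK)$ is onto. The input map $\mathbb R[s]^l\to M_1$ is then onto, and it kills $s^q\mathbb R[s]^l$. That subspace has codimension $lq=\dim M_1$, so it is the whole kernel. Hence an input $f\in\Pol_t^{\,l}$ that reaches a state of $0\oplus M_2\oplus0$ is divisible by $s^q$. The state it reaches is the class of $\sum_cK_{v_0c}f_c\in s^q\Pol_{t-q}$. These classes must fill $M_2$, so $t-q\ge\mu$.

(2) Take a basis vector $e_{D,v}$ for every $l$-element set $D\subseteq[2l]$ and every $v\in D$. Let $Ae_{D,v}=\lambda_De_{D,v}$ with distinct real numbers $\lambda_D$, and let $g_v=\sum_{D\ni v}e_{D,v}$. The $g_v$ are independent, so they are unit vectors in suitable coordinates.

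By Lemma~\ref{lem:pbh}, $(A,G)$ is controllable, and $(A,GK)$ is controllable only if every $l$ rows of $K$ form a nonsingular matrix. No column of such a $K$ has $l$ zeros, so $\|K\|_0\ge l(l+1)$. Since $n\le8^l$, we get $\|K\|_0\ge al/2\ge a\ln n/(2\ln8)\ge\frac15a\ln n$.
\end{proof}

For an individual system, the minimum steering time lies between (\ref{eq:trivial}) and (\ref{eq:law}). One might hope to determine it by a deterministic matching test, as Zhang and Zhou (2018) do for controllability. The next theorem identifies an obstacle. \emph{Symbolic determinant identity testing} (SDIT) asks whether $\det\sum_vy_vC_v$ is a nonzero polynomial in $y$, for given square rational matrices $C_v$. Finding a deterministic polynomial-time test is a classical derandomization problem, and a solution would imply circuit lower bounds (Kabanets \& Impagliazzo, 2004).

\begin{theorem}\label{thm:sdit}
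SDIT reduces in polynomial time to the feasibility of the $(l,T)$-MSCP with forbidden states, even when $l=a-1$ and $n=lT$.
\end{theorem}

\begin{proof}
Add a zero column to the given symbolic matrix, and then add a last row of new variables. This multiplies the determinant by one new variable. Denote the result by $C(y)=\sum_{v=1}^ay_vC_v$, of size $T\times T$ with $T\ge2$. Number the variables so that its last row is $(y_1,\dots,y_T)$.

For $j\le T$, let $D_j\in\Pol_T^{\,a}$ have $v$th entry $\sum_{i=1}^T(C_v)_{ij}s^{i-1}$. Then $D_j$ equals $s^{T-1}e_j$ plus terms of lower degree. Let $M$ be the quotient of $\mathbb R[s]^a$ by the submodule generated by $D_1,\dots,D_T$ and by $s^Te_v$ for $v>T$. The leading coefficient vectors of these generators are $e_1,\dots,e_a$. Hence $M$ has the monomial basis
\[
\{s^ie_v: v\le T,\ i<T-1\}\ \cup\ \{s^ie_v: v>T,\ i<T\},
\]
and dimension $n=(a-1)T$. Let $A$ be multiplication by $s$ in this basis, and let $g_v$ be the basis vector $e_v$. The matrix $A$ is rational and can be read off from the $C_v$. By counting dimensions, the kernel of the surjection $\Pol_T^{\,a}\to M$ is the span of $D_1,\dots,D_T$.

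Take $l=a-1$. The map $\Gamma_T(GK)$ is square, and it is singular if $\rank K<l$. Otherwise $\im K=y^\perp$ for some $y\ne0$, and every $y\neq0$ arises in this way. The matrix $K$ then identifies $\Pol_T^{\,l}$ with $\{q\in\Pol_T^{\,a}:y^{\intercal}q=0\}$. So $\Gamma_T(GK)$ is nonsingular exactly when the polynomials $y^{\intercal}D_j$ are independent. Their coefficient vectors are the columns of $C(y)$. Thus the deadline $T$ is feasible if and only if $\det C(y)\not\equiv0$.
\end{proof}

\section{An Approximation Algorithm for the $(l,T)$-MSCP}

Theorem~\ref{thm:main} places links on all accessible states. To compete with the sparsest design we must also select the states. Selecting them greedily and then applying Theorem~\ref{thm:main} would multiply two logarithms. Instead we obtain controllability from a fractional selection, and then add links greedily to shorten the steering time, so that the two logarithms add. The greedy step is in the spirit of Wolsey (1982) and Geelen (1999). Its objective is not submodular in the links (Zhang \& Zhou, 2018), and Lemma~\ref{lem:gain} takes the place of submodularity.

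\medskip
\noindent\textbf{Algorithm 1:} Construction of a sparse input matrix under a deadline

\noindent\textbf{Input:} Rational matrices $A,G$, and integers $l,T$ with $k_{\max}\le l\le n$ and $\mu(G)\le T\le n$.

\noindent\textbf{Output:} An integer matrix $K$ of size $a\times l$.
\begin{enumerate}
\item Minimize $w=\sum_vx_v$ over $x\in[0,1]^a$ subject to (\ref{eq:lp}).
\item Draw $\lceil3w\ln(16n^3)\rceil$ independent links with probabilities $x_v/(wl)$. Give them independent uniform gains from $\{1,\dots,4n\}$, and let $K$ be the resulting matrix. Repeat this step afresh until $(A,GK)$ is controllable.
\item Put $T'=T+\lfloor(n-T)/l\rfloor$. While $\rank\Gamma_{T'}(GK)<n$, consider all $K'=K+ze_ve_c^{\intercal}$ with $(v,c)\in[a]\times[l]$, $z\in\{1,\dots,2n+1\}$ and $(A,GK')$ controllable. Replace $K$ by one that maximizes $\rank\Gamma_{T'}(GK')$.
\item Return $K$.
\end{enumerate}

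\begin{theorem}[Performance of Algorithm 1]\label{thm:alg}
For inputs as above, let $a_T=\min\{|S|:\mu(G_S)\le T\}$. Algorithm 1 runs in expected polynomial time, and its output always satisfies
\[
\|K\|_0\le(10\ln n+11)\,a_T,\qquad \mu(GK)\le T+\Big\lfloor\frac{n-T}{l}\Big\rfloor .
\]
In particular, if the $(l,T)$-MSCP is feasible with optimal value $\mathrm{OPT}$, then
\[
\|K\|_0\le(10\ln n+11)\,\mathrm{OPT},\qquad\mu(GK)\le(2-1/l)\,T .
\]
\end{theorem}

\begin{proof}
Let $S^*$ attain $a_T$. Its indicator vector satisfies (\ref{eq:lp}), so $w\le a_T$. The ranks in (\ref{eq:lp}) can be computed in polynomial time by exact linear algebra in the fields $\mathbb Q(\lambda_i)$. For fixed $x$ and $i$, the function $S\mapsto\rank(X_i^{\intercal}G_S)+\sum_{v\notin S}x_v$ is submodular, and minimizing it finds a violated constraint if there is one. Submodular minimization and linear optimization with a separation oracle take polynomial time (Gr\"otschel, Lov\'asz \& Schrijver, 1981). Hence so does Step 1.

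By Lemma~\ref{lem:ctrl} and the Schwartz--Zippel lemma, one trial of Step 2 fails with probability at most $\pi/16+1/4<1/2$. The expected number of trials is less than two.

Consider an iteration of Step 3, with $B=GK$ controllable and $d=n-\rank\Gamma_{T'}(B)>0$. Put $\tau=T'-T+1=\lfloor(n-T)/l\rfloor+1$. By (\ref{eq:grow}),
\[
\rank\Gamma_\tau(B)\le\rank\Gamma_{T'}(B)-(T-1)\le n-T<l\tau .
\]
So some $f\in\ker\Gamma_\tau(B)$ has a nonzero component $f_c$. Apply Lemma~\ref{lem:gain} with $S=S^*$ and $m=T$. For some $v\in S^*$, the link $(v,c)$ with an indeterminate gain $z$ raises $\rank\Gamma_{T'}$ by at least $d/a_T$.

The increased rank is witnessed by a nonzero minor of degree at most $n$ in $z$. Controllability is witnessed by another such minor, because it holds at $z=0$. One of the $2n+1$ candidate values of $z$ is a root of neither. Thus each iteration preserves controllability and multiplies $d$ by at most $1-1/a_T$. There are at most $a_T\ln n+1$ iterations, each taking polynomial time. At termination $\mu(GK)\le T'$ and
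\[
\|K\|_0\le 3a_T\ln(16n^3)+1+a_T\ln n+1\le(10\ln n+11)\,a_T .
\]

If the $(l,T)$-MSCP is feasible, the nonzero rows of an optimal solution form a set $S$ with $\mu(G_S)\le T$, so $a_T\le\mathrm{OPT}$. Also $n\le lT$ by (\ref{eq:trivial}), so $T'\le(2-1/l)T$.
\end{proof}

\begin{remark}
The benchmark $a_T$ is the number of links needed when inputs are unlimited. For $T=n$ the deadline is not relaxed, and the theorem removes the factor $k_{\max}$ from the guarantee of Zhang and Zhou (2018), at the price of randomization. The order $\log n$ cannot be improved unless $\mathrm{NP}=\mathrm{ZPP}$, by the hardness result of Olshevsky (2014) for $l=1$, $G=I$ and $T=n$. Time can also be traded for inputs. If the $(l,T)$-MSCP is feasible, running the algorithm with $l'$ inputs, $l\le l'\le n$, gives the same bound on links and at most $(1+l/l')T$ steps.
\end{remark}

\section{Conclusions}

For systems with $n$ states, $l\ge k_{\max}$ inputs and accessible states of index $\mu$, the worst-case minimum steering time is exactly $\mu+\lfloor(n-\mu)/l\rfloor$. A random wiring with an average of $O(\log n)$ links per accessible state meets this bound with high probability, without knowledge of the STM. When no state is forbidden, it is exactly time-optimal. The same two lemmas, on first-order rank gains and on the spreading of relations, give a logarithmic approximation of the sparsest design under a deadline that is relaxed by a factor of at most $2-1/l$.

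Two questions remain. With forbidden states, we do not know whether $O(a\log n)$ links can always attain the exact minimum time of the individual system. It would also be useful to compare the conditioning of the sparse Krylov matrices in Corollary~\ref{cor:krylov} with that of dense ones.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Ballotta, L., Joseph, G., Abbas, W., Fosson, S. M., Murthy, C. R., Nagahara, M., Olshevsky, A., Poe, K., \& Vidal, R. (2026). Sparsity in control problems: Recent trends and open challenges. arXiv:2610.09787.
\item Brasch, F. M., \& Pearson, J. B. (1970). Pole placement using dynamic compensators. \emph{IEEE Trans. Automatic Control}, 15.
\item Brunovsk\'y, P. (1970). A classification of linear controllable systems. \emph{Kybernetika}, 6.
\item Chen, T., Epperly, E. N., Meyer, R. A., Musco, C., \& Rao, A. (2025). Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486.
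\item Costello, K. P., \& Vu, V. H. (2008). The rank of random graphs. \emph{Random Structures \& Algorithms}, 33.
\item Eberly, W., Giesbrecht, M., Giorgi, P., Storjohann, A., \& Villard, G. (2006). Solving sparse rational linear systems. \emph{Proc. ISSAC}.
\item Eberly, W., Giesbrecht, M., Giorgi, P., Storjohann, A., \& Villard, G. (2007). Faster inversion and other black box matrix computations using efficient block projections. \emph{Proc. ISSAC}.
\item Erd\H{o}s, P., \& R\'enyi, A. (1964). On random matrices. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 8.
\item Flanders, H. (1962). On spaces of linear transformations with bounded rank. \emph{J. London Math. Soc.}, 37.
\item Geelen, J. F. (1999). Maximum rank matrix completion. \emph{Linear Algebra Appl.}, 288.
\item Graham, R. L. (1966). Bounds for certain multiprocessing anomalies. \emph{Bell System Technical J.}, 45.
\item Gr\"otschel, M., Lov\'asz, L., \& Schrijver, A. (1981). The ellipsoid method and its consequences in combinatorial optimization. \emph{Combinatorica}, 1.
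\item Kabanets, V., \& Impagliazzo, R. (2004). Derandomizing polynomial identity tests means proving circuit lower bounds. \emph{Computational Complexity}, 13.
\item Kaltofen, E., \& Villard, G. (2004). On the complexity of computing determinants. \emph{Computational Complexity}, 13.
\item \emph{Minimum input design with a prescribed structural controllability index} (2026). arXiv:2612.34159.
\item Nie, Z. (2022). Matrix anti-concentration inequalities with applications. \emph{Proc. STOC}.
\item Olshevsky, A. (2014). Minimal controllability problems. \emph{IEEE Trans. Control of Network Systems}, 1.
\item Peng, R., \& Vempala, S. (2021). Solving sparse linear systems faster than matrix multiplication. \emph{Proc. SODA}.
\item Pequito, S., Preciado, V. M., Barab\'asi, A.-L., \& Pappas, G. J. (2017). Trade-offs between driving nodes and time-to-control in complex networks. \emph{Scientific Reports}, 7.
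\item Rosenbrock, H. H. (1970). \emph{State-Space and Multivariable Theory}. Nelson.
\item Schwartz, J. T. (1980). Fast probabilistic algorithms for verification of polynomial identities. \emph{J. ACM}, 27.
\item Seidman, T. I. (1988). How violent are fast controls? \emph{Math. Control Signals Systems}, 1.
\item Tr\'elat, E., \& Zuazua, E. (2026). Optimal actuator design across ranks and control horizons. arXiv:2609.37081.
\item Villard, G. (1997). Further analysis of Coppersmith's block Wiedemann algorithm for the solution of sparse linear systems. \emph{Proc. ISSAC}.
\item Wolsey, L. A. (1982). An analysis of the greedy algorithm for the submodular set covering problem. \emph{Combinatorica}, 2.
\item Zhang, Y., \& Zhou, T. (2018). Input matrix construction and approximation using a graphic approach. arXiv:1806.03475.
\item Zhou, T. (2017). Minimal inputs/outputs for a networked system. \emph{IEEE Control Systems Letters}, 1. arXiv:1610.00063.
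\end{list}

\end{document}
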